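# Alignment Generators via Monotone Sequences and Best Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Udupa and Maji associated an exponentially large subspace of word alignments with each ordering of a source sentence, and gave dynamic programs for searching it. We give short, self-contained proofs of their structure theorem, their counting formulas and polynomial time optimal search. Let $m$ and $l$ be the source and target lengths, and let fertility and infertility width be bounded. *Viterbi Alignment* over a subspace then takes $O(lm^2)$ time for IBM Model 3. For a fixed vocabulary, *Decoding* with Model 4 and a trigram model takes $O(m^6)$ time. This drops to $O(m^3)$ if jumps within a tableau are bounded by a constant, as they are in any fixed finite distortion table. The original decoder was claimed to run in cubic time without this condition, but we show that it can lose the optimum.

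## 1 Introduction

The IBM models [Brown *et al.*, 1993] assign a probability to a source sentence $\mathbf f$ and an alignment $\mathbf a$, given a target sentence $\mathbf e$. Using them requires two maximizations:

$$\max_{\mathbf a}\ Pr(\mathbf f,\mathbf a\mid\mathbf e)\qquad(\textbf{Viterbi Alignment})$$

$$\max_{\mathbf e,\mathbf a}\ Pr(\mathbf f,\mathbf a\mid\mathbf e)\,Pr(\mathbf e)\qquad(\textbf{Decoding})$$

Both are **NP**-hard for Models 3 and 4 [Knight, 1999], [Udupa and Maji, 2006].

Following [Udupa *et al.*, 2004], the paper [Udupa and Maji, 2005] restricts the search to the alignments compatible with one ordering of the source, called a *generator*. Its main result is that these subspaces are built by three operations, are exponentially large, and can be searched optimally in polynomial time. The first part is proved there by induction. The counts are deferred to an extended manuscript, which we have not seen. The search algorithms are built on the three operations. They revise earlier factors of the score through ratios and treat the ends of the sentence separately.

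We derive all three parts from one observation: in the order of the generator, the nonzero values of an alignment never decrease. Taking differences gives the structure and the counts (Section 3). Reading the alignment in this order gives a path in an acyclic graph (Sections 4 and 5). Each factor of the model is paid once, when its value is known. The search proofs therefore need neither the structure theorem nor any ratio of probabilities.

The subspaces, the operations, the counting formulas and the idea of tracking the number of null links are due to Udupa and Maji. Our tools are standard. Dynamic programming over monotone alignments appears in [Tillmann *et al.*, 1997], and [Eger, 2012] relates such alignments to integer compositions. A finite-state view of Model 3 appears in [Knight and Al-Onaizan, 1998]. Treating a word and its source positions as one unit comes from the integer programming decoder of [Germann *et al.*, 2001].

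We depart from the original claims in one respect. Polynomial time decoding is proved for arbitrary distortion tables, but the exponent 3 is proved only for bounded jumps. Section 6 shows that the original argument for the unrestricted cubic bound is invalid.

## 2 Preliminaries

Let $m\ge1$, $l\ge0$ and $\gamma\ge0$.

**Definition 1 (Alignment)** *An alignment is a map $\mathbf a:\{1,\dots,m\}\to\{0,\dots,l\}$, where $0$ is the null position. Position $i$ has tableau $T_i=\mathbf a^{-1}(i)$ and fertility $\phi_i=|T_i|$, and is infertile if $\phi_i=0$. The infertility width is the length of the longest run of infertile positions among $1,\dots,l$.*

**Definition 2 (Generator)** *A generator $\mathbf g$ is an ordering $r_1,\dots,r_m$ of the source positions. The subspace $\mathcal A^{\mathbf g}_{\gamma,l}$ consists of the alignments of infertility width at most $\gamma$ for which*

$$\text{the nonzero terms of }\ \mathbf a(r_1),\dots,\mathbf a(r_m)\ \text{ are nondecreasing.}\tag{1}$$

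*The disjoint union of these subspaces over $l\ge0$ is $\mathcal A^{\mathbf g}_{\gamma,\star}$.*

Udupa and Maji require that the non-null source positions, sorted by their targets, form a subsequence of $\mathbf g$. This is condition (1), with positions that share a target taken in any order, as their counting formulas require.

**Scores:** Both models have the form

$$Pr(\mathbf f,\mathbf a\mid\mathbf e)=N(m-\phi_0)\prod_{j\in T_0}\mathtt t(f_j\mid\mathtt{NULL})\prod_{i=1}^lW_i .\tag{2}$$

Here $N(c)=\binom{c}{m-c}p_0^{2c-m}p_1^{m-c}$ if $2c\ge m$, and $N(c)=0$ otherwise. In Model 3,

$$W_i=\phi_i!\ \mathtt n(\phi_i\mid e_i)\prod_{j\in T_i}\mathtt t(f_j\mid e_i)\,\mathtt d(j\mid i,l,m).\tag{3}$$

In Model 4, $W_i=\mathtt n(0\mid e_i)$ if $T_i$ is empty. Otherwise $W_i=W(e_i,T_i\mid\rho,\kappa)$, where for $T=\{j_1<\dots<j_\phi\}$,

$$W(e,T\mid\rho,\kappa)=\mathtt n(\phi\mid e)\ \mathtt d_1(j_1-\rho\mid\kappa,\mathcal B(f_{j_1}))\prod_{p=2}^{\phi}\mathtt d_{>1}(j_p-j_{p-1}\mid\mathcal B(f_{j_p}))\prod_{j\in T}\mathtt t(f_j\mid e).\tag{4}$$

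Here $\mathcal B(f)$ is the class of $f$. The number $\rho$ is the *center* (the mean, rounded up) of the preceding nonempty tableau, and $\kappa$ is the class of that tableau's target word. If there is no such tableau, then $\rho=0$ and $\kappa$ is a start symbol.

As in the original, fertilities are capped: $\mathtt n(\phi\mid e)=0$ for $\phi>\varphi_{\max}$, where $\varphi_{\max}\ge1$. A word that may not be infertile has $\mathtt n(0\mid e)=0$. Arithmetic and table lookups have unit cost.

## 3 Framework

### 3.1 Best Paths

Consider an acyclic graph with a start vertex, nonnegative edge weights, and nonnegative final weights on some vertices. The weight of a path from the start to a final vertex is the product of its edge weights and the final weight. One pass in topological order finds a heaviest path. It takes linear time and stores one score and one pointer per vertex [Viterbi, 1967].

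Our graphs omit only candidates of probability zero. If no path has positive weight, every candidate is therefore optimal.

### 3.2 Theory of Generators

The operations of Udupa and Maji start from an empty target and place $r_1,\dots,r_m$ in turn.

- SHRINK sends the next source position to null.
- MERGE sends it to the last target position, provided that one exists.
- $(\gamma,k)$-GROW, for $0\le k\le\gamma$, appends $k+1$ target positions and sends it to the last of them.

**Theorem 1** *The alignments in $\mathcal A^{\mathbf g}_{\gamma,\star}$ are exactly those obtained by $m$ operations followed by appending $s$ infertile positions, where $0\le s\le\gamma$. The operations and $s$ are unique. If the last target position is fertile, then $s=0$.*

**Proof:** Let $i_1,\dots,i_c$ be the nonzero terms in (1), and put $i_0=0$ and $s=l-i_c$. Membership in the subspace says exactly that $s$ lies in $\{0,\dots,\gamma\}$ and every difference $i_p-i_{p-1}$ lies in $\{0,\dots,\gamma+1\}$. Write SHRINK for a zero term, MERGE for a difference $0$, and $(\gamma,k)$-GROW for a difference $k+1$. Since $i_1>0$, the first operation other than SHRINK is a GROW. Performing the operations takes partial sums, which inverts taking differences. ■

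**Theorem 2** *Put $h=1+x+\dots+x^\gamma$ and $\alpha=2+xh$. For every generator $\mathbf g$,*

$$\sum_{l\ge0}\bigl|\mathcal A^{\mathbf g}_{\gamma,l}\bigr|\,x^l=h\left(1+xh\,\frac{\alpha^m-1}{\alpha-1}\right),\qquad \bigl|\mathcal A^{\mathbf g}_{\gamma,\star}\bigr|=(\gamma+1)\,\frac{(\gamma+1)(\gamma+3)^m+1}{\gamma+2}.$$

*Moreover, $|\mathcal A^{\mathbf g}_{\gamma,l}|\ge2^{m-l}$ for $1\le l\le m$. This is $\Omega(2^m)$ for fixed $l\ge1$.*

**Proof:** Mark each target position by $x$. The choice of $s$ contributes $h$, a GROW contributes $xh$, and an arbitrary operation contributes $\alpha$. Either all operations are SHRINK, or the first GROW is at some step $v$ and the remaining $m-v$ steps are arbitrary. The total is $h\,(1+xh\sum_{v=1}^m\alpha^{m-v})$, which is the first formula. Setting $x=1$ gives the second.

For the lower bound, apply $(\gamma,0)$-GROW $l$ times and then choose freely between SHRINK and MERGE. ■

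These two theorems contain Theorems 1–3 and Lemmas 2–3 of [Udupa and Maji, 2005].

## 4 Viterbi Alignment

**Theorem 3** *For Model 3, any generator and any $l\ge1$, a most probable alignment in $\mathcal A^{\mathbf g}_{\gamma,l}$ can be found in $O(lm^2(\gamma+\varphi_{\max}))$ time and space. For constant $\gamma$ and $\varphi_{\max}$, this is $O(lm^2)$.*

**Proof:** The vertices are the tuples $(i,v,c,k)$ with $1\le i\le l+1$, $\ 0\le v,c\le m$ and $-\gamma\le k\le\varphi_{\max}$.

At such a vertex, target position $i$ is open, and $r_1,\dots,r_v$ have been placed, $c$ of them away from null. If $k>0$, position $i$ has $k$ links so far. If $k\le0$, it has none, and the run of infertile positions just before it has length $-k$.

Write $k^+=\max(k,0)$, and $j=r_{v+1}$ when $v<m$. There are three edges, each present when its endpoint is a vertex.

1. *Skip* sets $\mathbf a(j)=0$. It leads to $(i,v+1,c,k)$ and has weight $\mathtt t(f_j\mid\mathtt{NULL})$.
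2. *Link*, for $i\le l$, sets $\mathbf a(j)=i$. It leads to $(i,v+1,c+1,k^++1)$ and has weight $\mathtt t(f_j\mid e_i)\,\mathtt d(j\mid i,l,m)$.
3. *Close* leads to $(i+1,v,c,0)$ if $k>0$, and to $(i+1,v,c,k-1)$ otherwise. It has weight $k^+!\ \mathtt n(k^+\mid e_i)$.

The start is $(1,0,0,0)$, and each $(l+1,m,c,k)$ has final weight $N(c)$.

Since $i$ never decreases, the alignment defined by a path satisfies (1). Conversely, any alignment satisfying (1) is traced as follows. For each $r_v$ in turn, Skip if it is null, and otherwise Close until $i=\mathbf a(r_v)$ and then Link. At the end, Close until $i=l+1$. The counter $k$ stays in range exactly when the infertility width is at most $\gamma$ and $\phi_1,\dots,\phi_l\le\varphi_{\max}$.

Along a path, each source position is placed once, and each target position $i$ is closed once, with $k^+=\phi_i$. The weights are thus exactly the factors of (2) and (3).

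Every edge increases $i+v$, so the graph is acyclic. It has $O(lm^2(\gamma+\varphi_{\max}))$ vertices, each with at most three outgoing edges. Section 3.1 completes the proof. ■

## 5 Decoding

**Theorem 4** *Fix the target vocabulary, $\gamma$ and $\varphi_{\max}$. For Model 4 with a trigram language model and any generator, a pair $(\mathbf e,\mathbf a)$ maximizing $Pr(\mathbf f,\mathbf a\mid\mathbf e)Pr(\mathbf e)$ subject to $\mathbf a\in\mathcal A^{\mathbf g}_{\gamma,\star}$ can be found*

*(a) in $O(m^3)$ time and $O(m^2)$ space, if $\mathtt d_{>1}(\Delta\mid\cdot)=0$ for all $\Delta$ above a constant $D$;*

*(b) in $O(m^6)$ time, for arbitrary distortion tables.*

**Proof:** By (1), a candidate is a list $(e_1,T_1),\dots,(e_l,T_l)$ in which each tableau lies after all earlier ones in the order $\mathbf g$, and no $\gamma+1$ consecutive tableaux are empty. The unused source positions are null. We use one edge for each entry of the list.

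A vertex $(c,v,\rho,q)$ records four things about a prefix of the list:

- the number $c$ of source positions used;
- the largest $v$ such that $r_v$ is used, or $0$ if there is none;
- the center $\rho$ of the last nonempty tableau;
- a tuple $q=(e'',e',\kappa,z)$, consisting of the last two words, the class of the last fertile word, and the number $z\le\gamma$ of trailing infertile words.

The tuple $q$ has $O(1)$ possible values. The start vertex records the empty list, with boundary symbols as its last two words. For each word $e$ there are two kinds of edge.

1. If $z<\gamma$, append $(e,\emptyset)$, with weight $Pr(e\mid e''e')\,\mathtt n(0\mid e)$.
2. Append $(e,T)$, where $T\subseteq\{r_{v+1},\dots,r_m\}$ and $1\le|T|\le\varphi_{\max}$. If $r_{v'}$ is the last member of $T$ in the order $\mathbf g$, the weight is
$$Pr(e\mid e''e')\ W(e,T\mid\rho,\kappa)\prod_{v<u<v',\ r_u\notin T}\mathtt t(f_{r_u}\mid\mathtt{NULL}).\tag{5}$$

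In both cases the old record and the new entry determine the new record. Each vertex has final weight

$$N(c)\ Pr(\mathrm{end}\mid e''e')\prod_{u>v}\mathtt t(f_{r_u}\mid\mathtt{NULL}).$$

The paths are exactly the lists above whose tableaux have size at most $\varphi_{\max}$. Each path collects every factor of (2) and of $Pr(\mathbf e)$ once. The pair $(v,z)$ increases lexicographically, so the graph is acyclic. It remains to bound the cost of finding a heaviest path.

### 5.1 Complexity for Bounded Jumps

In case (a), discard every tableau with a gap larger than $D$, since its weight is zero. A remaining tableau is determined by its least element and fewer than $\varphi_{\max}$ gaps, so there are $O(m)$ of them. The pair $(v,\rho)$ is determined by the last nonempty tableau. Hence there are $O(m^2)$ vertices, each with $O(m)$ outgoing edges.

Tabulate the products of $\mathtt t(f_{r_u}\mid\mathtt{NULL})$ over all intervals of $u$, in $O(m^2)$ time and space. The product in (5) splits into at most $\varphi_{\max}$ intervals, so each edge can be evaluated on demand in constant time. Section 3.1 gives (a).

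### 5.2 Complexity for Arbitrary Jumps

In case (b), it suffices to keep the heaviest edge of the second kind between any two vertices. Fix $v,\rho,q,e$ and $v'$. The weight (5) does not depend on $c$, and the endpoint depends on $T$ only through its size and center.

Scan $\{r_{v+1},\dots,r_{v'}\}$ in increasing numerical order. Send each position either to $T$ or to null, with $r_{v'}$ forced into $T$. Record the size, sum and largest element of the part of $T$ chosen so far. By (4), these three numbers determine the factor incurred by the next choice. At the end they determine the fertility factor and the center.

This is a best path computation with $O(m)$ layers of $O(m^2)$ vertices and at most two edges out of each. It finds the heaviest $T$ of every size and center in $O(m^3)$ time. There are $O(m^3)$ choices of $(v,\rho,q,e,v')$, for a total of $O(m^6)$. The reduced graph has $O(m^3)$ vertices with $O(m^2)$ outgoing edges each, so searching it costs only $O(m^5)$. This proves (b). ■

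The condition in (a) holds whenever the model is fixed and its table $\mathtt d_{>1}$ has finitely many nonzero entries. The hidden constant depends on $D$ and is exponential in $\varphi_{\max}$.

## 6 A Counterexample to the Original Decoder

The decoder of [Udupa and Maji, 2005] places one source position at a time. Among hypotheses that agree in their last two words, their number of null links, and the size and center of their last tableau, it keeps only the best. This loses information, because the next factor in (4) can depend on the largest element of the unfinished tableau.

Take $m=5$, $r_v=v$, $\gamma=0$, $\varphi_{\max}=3$ and $p_0=p_1=\frac12$. Let the language model give probability 1 to a one-word sentence. Let $\mathtt t$ and $\mathtt n$ be uniform, and let $\mathtt d_1$ be uniform on $\{1,\dots,5\}$. Give each source word its own class, and set

$$\mathtt d_{>1}(1\mid\mathcal B(f_3))=\mathtt d_{>1}(1\mid\mathcal B(f_5))=1,\qquad \mathtt d_{>1}(3\mid\mathcal B(f_4))=\tfrac12 .$$

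Put all remaining mass of $\mathtt d_{>1}$ on the jump $5$, which cannot occur. The only possible consecutive pairs in a tableau are then $(2,3)$, $(4,5)$ and $(1,4)$. Since $N(c)=0$ for $c\le2$, the only solution of positive probability has tableau $\{1,4,5\}$.

After four source positions, the hypotheses $\{1,4\}$ and $\{2,3\}$ have the same word, two null links, size 2 and center 3. No earlier comparison removes $\{2,3\}$, since each of its prefixes is alone in its group. Its score is twice that of $\{1,4\}$, so $\{1,4\}$ is discarded and the optimum is lost. The graph of Section 5 avoids this by comparing only finished tableaux.

## 7 Conclusions

The structure, size and polynomial time searchability of a generator's subspace all follow from the monotonicity condition (1). We have treated the two cases worked out by Udupa and Maji, Model 3 alignment and Model 4 decoding, and make no claim about the extensions they mention without proof. We leave open whether Model 4 decoding over a subspace can be done in cubic time with unbounded jumps.

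## References

[Brown *et al.*, 1993] P. Brown, S. Della Pietra, V. Della Pietra, and R. Mercer. The mathematics of statistical machine translation: Parameter estimation. *Computational Linguistics*, 19(2):263–311, 1993.

[Eger, 2012] S. Eger. S-restricted monotone alignments: Algorithm, search space, and applications. In *Proceedings of COLING*, pages 781–798, 2012.

[Germann *et al.*, 2001] U. Germann, M. Jahr, K. Knight, D. Marcu, and K. Yamada. Fast decoding and optimal decoding for machine translation. In *Proceedings of ACL*, 2001.

[Knight, 1999] K. Knight. Decoding complexity in word-replacement translation models. *Computational Linguistics*, 25(4), 1999.

[Knight and Al-Onaizan, 1998] K. Knight and Y. Al-Onaizan. Translation with finite-state devices. In *Proceedings of AMTA*, 1998.

[Tillmann *et al.*, 1997] C. Tillmann, S. Vogel, H. Ney, and A. Zubiaga. A DP-based search using monotone alignments in statistical translation. In *Proceedings of ACL*, 1997.

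[Udupa and Maji, 2005] R. Udupa and H. Maji. Theory of alignment generators and applications to statistical machine translation. In *Proceedings of IJCAI*, 2005.

[Udupa and Maji, 2006] R. Udupa and H. Maji. Computational complexity of statistical machine translation. In *Proceedings of EACL*, pages 25–32, 2006.

[Udupa *et al.*, 2004] R. Udupa, T. Faruquie, and H. Maji. An algorithmic framework for solving the decoding problem in statistical machine translation. In *Proceedings of COLING*, pages 631–637, 2004.

[Viterbi, 1967] A. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory*, 13(2):260–269, 1967.
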